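# On the convergence of Bus's variable metric algorithms: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Bus (1975) stated that a class of variable metric algorithms converges linearly on strongly convex functions with bounded hessian, and superlinearly under conditions on the metric and the parameters. As printed, both statements are false. We give short proofs of both, under one added hypothesis: the line search demands sufficient decrease, or some iterate lies in a certain neighbourhood of the minimum. For the unmodified algorithm the latter is also necessary. The superlinear part rests on a single estimate and needs no Lipschitz condition on the hessian. For quadratic functions nothing has to be added.

KEY WORDS & PHRASES: *Unconstrained minimization, variable metric methods, line search, superlinear convergence.*

## 1. INTRODUCTION

This report concerns the minimization of a twice differentiable, strongly convex function $F$, with gradient $g$ and bounded hessian $G$, by the algorithms of BUS [2]. An iteration starts from a point $x$ and a symmetric matrix $H$. It proposes the step $p=-Hg(x)$ and submits it to three tests:

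1. the angle between $p$ and $-g(x)$ must stay away from a right angle;
2. the function must not increase;
3. the modulus of the slope along $p$ must be reduced by a fixed factor.

If a test fails, the direction or the steplength is changed. Then $H$ is updated by an arbitrary formula. Bus's main result [2, Theorem 4.2] says that convergence is superlinear if $H$ approaches $G^{-1}$ on the span of the late gradients. It builds on his Theorem 3.1, which asserts linear convergence for every updating formula.

These two theorems cannot be proved as printed, because the iterates may cycle (section 6). We therefore give the second test the form used by ARMIJO [1] and by GOLDSTEIN & PRICE [8], with a parameter $0\le\nu<\frac12$. Bus's algorithm is the case $\nu=0$. For $\nu>0$ we obtain his conclusions from every starting point. For $\nu=0$ we obtain them for every run that enters a certain neighbourhood of the minimum, and they fail for every other run.

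The standard route to such a result is that of DENNIS & MORÉ [4], [5, Theorem 6.4]; see also [11, Theorem 3.6]. Taylor expansions along the step show that steplength one is eventually accepted, and a separate characterization theorem then gives the rate. FACCHINEI [6] showed that a superlinearly convergent direction of sufficient descent eventually passes Armijo's test, so that the rate can be established first. NGUYEN [10, Theorem 3.2] is a recent proof in this order, again with expansions along the step. THEMELIS, STELLA & PATRINOS [14], in a nonsmooth setting, obtain acceptance by comparing function values with the minimum value.

We borrow that order and that comparison, and let one estimate do all the work. The trial point $x+p$ is so close to the minimum that everything evaluated there is negligible. The three tests then reduce to three inequalities between constants, and the rate is the estimate itself.

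Section 2 collects the Taylor estimates needed. Sections 3 and 4 prove linear and superlinear convergence. Section 5 treats the classical updating formulas on quadratic functions, and section 6 contains the counterexample. No result from the literature is used beyond elementary calculus and matrix algebra.

## 2. PRELIMINARY RESULTS

Throughout, $F$ is twice differentiable on an open convex set $S\subset\mathbb R^n$, and there are constants $0<m\le M$ with

$$m\|u\|^2\le u^TG(x)u\le M\|u\|^2\qquad(x\in S,\ u\in\mathbb R^n).\tag{2.1}$$

The norm is euclidean. The minimum is attained at $\bar x\in S$, so $g(\bar x)=0$. This is used tacitly in [2], and is automatic if $S=\mathbb R^n$. We write

$$e=x-\bar x,\qquad f(x)=F(x)-F(\bar x),\qquad \bar G=G(\bar x).$$

**LEMMA 2.1.** *For $x,y\in S$,*

$$\|g(x)-g(y)\|\le M\|x-y\|,\qquad \tfrac m2\|e\|^2\le f(x)\le\tfrac M2\|e\|^2,\qquad f(x)\le\frac{\|g(x)\|^2}{2m}.\tag{2.2}$$

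*Moreover, as $x\to\bar x$,*

$$g(x)=\bar Ge+o(\|e\|),\qquad f(x)=\tfrac12e^T\bar Ge+o(\|e\|^2).\tag{2.3}$$

**PROOF.** The first two statements of (2.2) are the mean value inequality and Taylor's formula at $\bar x$. Taylor's formula at $x$ gives $f(x)\le\|g(x)\|\,\|e\|-\frac m2\|e\|^2$, which implies the third. The first formula of (2.3) is the differentiability of $g$ at $\bar x$. The second follows by integrating it from $\bar x$ to $x$. □

## 3. THE CLASS OF ALGORITHMS AND LINEAR CONVERGENCE

Fix $0<r,c<1$ and $0\le\nu<\frac12$, and put $\sigma=\sqrt{1-c}$. Let $U(H,\delta,\gamma)$ be any formula that yields symmetric matrices. We write $g_k=g(x_k)$, $f_k=f(x_k)$ and $e_k=x_k-\bar x$.

**Algorithm $A_\nu(U)$.** Given $x_0\in S$ and a symmetric $H_0$, repeat for $k=0,1,2,\dots$:

**A1.** (direction) Put $p_k=-H_kg_k$. Take $d_k=p_k$ if this choice satisfies

$$-g_k^Td_k\ge r\|g_k\|\,\|d_k\|.\tag{3.1}$$

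Failing that, take $d_k=-p_k$ if this satisfies (3.1). Otherwise take $d_k=-(H_k+\lambda_kI)g_k$, with $\lambda_k>0$ chosen to give equality in (3.1).

**A2.** (steplength) Find $\delta_k=\alpha_kd_k$, with $\alpha_k>0$ and $x_k+\delta_k\in S$, such that

$$F(x_k+\delta_k)\le F(x_k)+\nu g_k^T\delta_k,\tag{3.2}$$

$$|g(x_k+\delta_k)^T\delta_k|\le\sigma|g_k^T\delta_k|.\tag{3.3}$$

Take $\alpha_k=1$ whenever this is admissible.

**A3.** (update) Put $x_{k+1}=x_k+\delta_k$, $\gamma_k=g_{k+1}-g_k$ and $H_{k+1}=H_k+U(H_k,\delta_k,\gamma_k)$.

We consider infinite runs, with $g_k\ne0$ and $d_k\ne0$. If $S=\mathbb R^n$ and $\nu\le\sigma$, step A2 is always possible: take the first point where the slope has risen to $\sigma$ times its initial value.

Algorithm $A_0(U)$ is Bus's $A(U)$, read as in the proof of his Lemma 4.1. That proof presupposes the preference for $\alpha_k=1$. It also treats as inactive his clause that replaces $p_k$ by $-g_k$ when $\|H_k\|$ is not bounded, a clause which his ALGOL procedure omits. The next theorem uses only (3.1)–(3.3), so it does not depend on either convention.

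**THEOREM 3.1.** *There are $\eta\in(0,\infty]$ and $q\in(0,1)$, depending only on $F,r,c,\nu$, such that*

$$f_{k+1}\le qf_k\quad\text{whenever } f_k<\eta.$$

*If $\nu>0$, or if $F$ is quadratic, one may take $\eta=\infty$. The sequence $\{x_k\}$ converges to $\bar x$ if and only if $f_k<\eta$ for some $k$, and it then converges at least linearly.*

**PROOF.** We start with the classical estimate of WOLFE [15]. Put $D=-g_k^T\delta_k>0$. By (3.3), (2.2) and (3.1),

$$(1-\sigma)D\le\gamma_k^T\delta_k\le M\|\delta_k\|^2\le\frac{MD^2}{r^2\|g_k\|^2}.$$

Hence $D\ge\kappa f_k$, where $\kappa=2(1-\sigma)r^2m/M$. If $\nu>0$, then (3.2) gives the assertion with $q=1-\nu\kappa$ and $\eta=\infty$.

Let $\nu=0$. As $f_{k+1}\le f_k$, both $\|e_k\|^2$ and $\|e_{k+1}\|^2$ are at most $2f_k/m$. So (2.3) and (3.3) give, as $f_k\to0$,

$$\begin{aligned}f_k-f_{k+1}&=-\tfrac12(\bar Ge_k+\bar Ge_{k+1})^T\delta_k+o(f_k)\\&=-\tfrac12(g_k+g_{k+1})^T\delta_k+o(f_k)\ \ge\ \tfrac12(1-\sigma)\kappa f_k+o(f_k).\end{aligned}$$

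The bound on the remainder depends only on $F$, and the remainder vanishes if $F$ is quadratic. Thus $q=1-\frac14(1-\sigma)\kappa$ serves for small $\eta$, and for $\eta=\infty$ in the quadratic case.

Finally, $f_k<\eta$ implies $\|e_{k+j}\|^2\le(2f_k/m)q^j$ for all $j\ge0$. Conversely, $x_k\to\bar x$ implies $f_k\to0$. □

## 4. CONDITIONS FOR SUPERLINEAR CONVERGENCE

**THEOREM 4.1.** *Let $G$ be continuous at $\bar x$, and let $r<m/M$. Let a run of $A_\nu(U)$ satisfy*

$$\|(H_k-G(x_k)^{-1})g_k\|=o(\|g_k\|).\tag{4.1}$$

*If $\nu=0$, assume also that $f_k<\eta$ for some $k$, with $\eta$ as in theorem 3.1. Then $x_k\to\bar x$, we have $\delta_k=-H_kg_k$ for all large $k$, and $\|e_{k+1}\|=o(\|e_k\|)$.*

**PROOF.** By theorem 3.1, $x_k\to\bar x$. We drop the index $k$. From (4.1), the continuity of $G$ and (2.3),

$$p=-\bar G^{-1}g+o(\|g\|)=-e+o(\|e\|).\tag{4.2}$$

So the trial point $y=x+p$ satisfies $\|y-\bar x\|=o(\|e\|)$. It lies in $S$ for large $k$, and $g(y)=o(\|e\|)$ and $f(y)=o(\|e\|^2)$ by (2.2).

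Put $a=e^T\bar Ge\ge m\|e\|^2$. Then (2.3) and (4.2) give $-g^Tp=a+o(a)$, and the three quantities to be compared with it are

$$\|g\|\,\|p\|\le\frac Mm\,a+o(a),\qquad F(x)-F(y)=\frac12\,a+o(a),\qquad g(y)^Tp=o(a).$$

Since $r<m/M$, $\nu<\frac12$ and $\sigma>0$, the step $p$ passes (3.1), (3.2) and (3.3) for all large $k$. Hence $x_{k+1}=y$, and $\|y-\bar x\|=o(\|e\|)$ is the asserted rate. □

**COROLLARY 4.2** (Bus's Theorem 4.2, corrected). *Let $G$ be Lipschitz continuous, $r\le m/(3M)$ and $c\le\frac12$. Suppose that for every $\varepsilon>0$ there is an $N$ with*

$$\|(H_k-G(x_k)^{-1})u\|\le\varepsilon\|u\|\qquad\text{for all } k\ge N,\ u\in\operatorname{span}\{g_N,g_{N+1},\dots\}.\tag{4.3}$$

*If $\nu>0$, then $x_k\to\bar x$ superlinearly. If $\nu=0$, the same holds if and only if $f_k<\eta$ for some $k$.*

**PROOF.** Taking $u=g_k$ in (4.3) gives (4.1). Apply theorem 4.1, and theorem 3.1 for the necessity. □

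The Lipschitz condition is needed only to estimate the order. Let $L$ be the Lipschitz constant, so that $\|g_k-G(x_k)e_k\|\le\frac L2\|e_k\|^2$. Let $\varepsilon_k\|g_k\|$ denote the left side of (4.1). Once $e_{k+1}=e_k-H_kg_k$, we obtain

$$\|e_{k+1}\|\le\Big(\frac L{2m}\|e_k\|+M\varepsilon_k\Big)\|e_k\|.$$

This recovers the estimate [2, (4.26)].

## 5. THE CLASSICAL UPDATING FORMULAS

Bus applies his theorem to quadratic functions and the convex class of FLETCHER [7]. This class is $U^c=\theta U^D+(1-\theta)U^F$, where $\theta\in[0,1]$ may vary from step to step and

$$U^D=\frac{\delta\delta^T}{\delta^T\gamma}-\frac{H\gamma\gamma^TH}{\gamma^TH\gamma},\qquad U^F=\Big(1+\frac{\gamma^TH\gamma}{\delta^T\gamma}\Big)\frac{\delta\delta^T}{\delta^T\gamma}-\frac{H\gamma\delta^T+\delta\gamma^TH}{\delta^T\gamma}.$$

Since we need only (4.1), his eigenvalue analysis can be replaced by a trace inequality. Such potentials go back to BYRD & NOCEDAL [3], who use a trace and a determinant. The decrement in (5.2) below is the square of the closeness measure of RODOMANOV & NESTEROV [12].

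**LEMMA 5.1.** *Let $F$ be quadratic with hessian $G$, let $H_0$ be positive definite, and let $U=U^c$. Then all $H_k$ are positive definite, the sequence $\{H_k\}$ is bounded, and*

$$H_k^{-1}\delta_k=G\delta_k+o(\|\delta_k\|).\tag{5.1}$$

**PROOF.** Put $K_k=G^{1/2}H_kG^{1/2}$ and $z_k=G^{1/2}\delta_k/\|G^{1/2}\delta_k\|$, and suppose that $K_k$ is positive definite. Use an orthonormal basis with first vector $z_k$. Since $\gamma_k=G\delta_k$, the update takes the form

$$K_k=\begin{pmatrix}t&b^T\\ b&C\end{pmatrix},\qquad K_{k+1}=\begin{pmatrix}1&0\\0&C-\theta bb^T/t\end{pmatrix}.$$

In the order of symmetric matrices, the new lower block lies between $C-bb^T/t$ and $C$. The former is positive definite, and its inverse is the lower block of $K_k^{-1}$. Hence $K_{k+1}$ is positive definite, and

$$\operatorname{tr}K_{k+1}\le\operatorname{tr}K_k+1-z_k^TK_kz_k,\qquad\operatorname{tr}K_{k+1}^{-1}\le\operatorname{tr}K_k^{-1}+1-z_k^TK_k^{-1}z_k.$$

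Adding these, we find that $\Psi_k=\operatorname{tr}(K_k+K_k^{-1})>0$ satisfies

$$\Psi_{k+1}\le\Psi_k-\|(K_k^{1/2}-K_k^{-1/2})z_k\|^2.\tag{5.2}$$

So $K_k$ and $K_k^{-1}$ are bounded, and the last term tends to zero. Multiplication by $K_k^{-1/2}$ gives $(I-K_k^{-1})z_k\to0$, which is (5.1). □

**THEOREM 5.2.** *Under the assumptions of lemma 5.1, let $r<m/(2M)$. Then $A_\nu(U^c)$ converges superlinearly from every starting point, also for $\nu=0$.*

**PROOF.** As $H_k$ is positive definite, the choice $d_k=-p_k$ never occurs. We show that the shift $\lambda_k$ occurs only finitely often. The idea, that a shift improves the angle, is due to MARQUARDT [16].

At a shifted step we drop the index and put $w=-\alpha g$, so that $\delta=(H+\lambda I)w$ and $\delta^Tw=r\|\delta\|\,\|w\|$. Put $v=H^{-1}\delta=w+\lambda H^{-1}w$. Then $\|w\|\le\|v\|$ and $\lambda\|w\|^2\le\delta^Tw$. Therefore

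$$\delta^Tv=\delta^Tw+\lambda v^Tw\le\delta^Tw\Big(1+\frac{\|v\|}{\|w\|}\Big)\le2r\|\delta\|\,\|v\|.$$

By (5.1) and (2.1) this implies $m\le2rM+o(1)$, which is false for large $k$.

Hence $\delta_k=-\alpha_kH_kg_k$ for large $k$. Dividing (5.1) by $\alpha_k$ gives

$$GH_kg_k-g_k=o(\|H_kg_k\|)=o(\|g_k\|).$$

This is (4.1), and theorem 4.1 applies with $\eta=\infty$. □

This proves [2, Theorem 5.5], read with the bound $r\le m/(3M)$ that it inherits from Bus's Theorem 4.2.

## 6. A COUNTEREXAMPLE

**THEOREM 6.1.** *There is a function on $\mathbb R^3$, satisfying (2.1) and having a Lipschitz continuous hessian, on which a run of $A_0(U)$ has period three, although $H_k=G(x_k)^{-1}$ for all $k$. Every $r\in(0,1)$ and every $c\in(0,\frac34]$ is allowed.*

**PROOF.** Define $\varphi:\mathbb R\to\mathbb R$ by $\varphi(0)=0$, $\varphi'(0)=-4$ and

$$\varphi''(t)=\begin{cases}1+8\sin^2\pi t,&0\le t\le1,\\ 1-\frac23\sin^2\pi t,&1\le t\le4,\\ 1,&\text{otherwise.}\end{cases}$$

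Then $\varphi''$ is Lipschitz continuous, lies in $[\frac13,9]$, and equals $1$ at the integers. Integration gives $\varphi'(1)=1$ and $\varphi'(4)=3$. So $t\mapsto t-\varphi'(t)$ maps $0\to4\to1\to0$.

Take $F(\xi_1,\xi_2,\xi_3)=\varphi(\xi_1)+\varphi(\xi_2)+\varphi(\xi_3)$, $H_0=I$ and $U=0$. The unit steps from $x_0=(0,4,1)^T$ are as follows.

| $k \bmod 3$ | $x_k^T$ | $g_k^T$ |
|---|---|---|
| 0 | $(0,4,1)$ | $(-4,3,1)$ |
| 1 | $(4,1,0)$ | $(3,1,-4)$ |
| 2 | $(1,0,4)$ | $(1,-4,3)$ |

At these points $G=I=H_k^{-1}$, and $p_k=-g_k$ passes (3.1). The three function values are equal, so (3.2) holds with $\nu=0$. Finally,

$$\frac{g_{k+1}^Tp_k}{g_k^Tp_k}=-\frac{13}{26}=-\frac12,$$

so (3.3) holds. Every unit step is therefore accepted. □

With $r\le1/81$ and $c\le\frac12$, all hypotheses of Theorems 3.1 and 4.2 of [2] are satisfied, but the iterates do not converge. The fault lies in Lemma 2.2 of that report. Its lower bound for the decrease of $F$ can fail when the step passes the minimum on the line. Bus attributes the lemma to LENARD [9], about whose own formulation we make no claim.

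Demanding strict decrease does not help. Add a fourth variable $\xi$, starting at $1$, and add to $F$ the term $\frac14\xi^2+\frac12\log\cosh\xi$. The unit step maps $\xi$ to $\frac12(\xi-\tanh\xi)$, so $\xi$ decreases strictly to $0$ and $F$ decreases strictly. The slope ratio stays in $(-\frac12,0)$ and $G(x_k)\to I$, so (4.3) holds. The first three coordinates still cycle.

That mere decrease can lead to a limit cycle is familiar; a nonconvex example is given in [13]. The present example is strongly convex, takes Newton steps, and also satisfies (3.3).

## 7. DISCUSSION

The proof of theorem 4.1 replaces Lemma 4.1 and Theorem 4.2 of [2], that is, the chain of estimates (4.4)–(4.26) there. Compared with the route of Dennis and Moré, it needs neither a characterization theorem nor an expansion about the moving point $x_k$. It also obtains the angle test from the same estimate as the other two tests.

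Several of Bus's hypotheses are weakened on the way. The restriction $c\le\frac12$ disappears, $r$ may be any number below $m/M$, the hessian need only be continuous at $\bar x$, and the metric is tested on the single vector $g_k$. The one hypothesis added, in the case $\nu=0$, is necessary for the conclusion and does not follow from the others.

Bus's auxiliary Theorem 5.4, on the convergence of the matrices themselves, is neither used nor proved here.
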